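\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\parrow}{\xrightarrow{\mathrm p}}
\newcommand{\darrow}{\xrightarrow{\mathrm d}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Testing tail equivalence:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two copulas are tail equivalent when they have the same tail order and the same tail order parameter.
Koike, Kato and Yoshiba introduced a measure of tail equivalence, and based a test on the asymptotic normality of its estimator.
We give a short proof of this limit theorem from one elementary inequality, which compares the empirical log-ratio of two tail probabilities with a sample mean at every sample size and threshold.
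The first case of the theorem then needs no central limit argument, and the second needs one characteristic function.
The bias assumption of the original statement has to be corrected, as we show by a counterexample.
Our condition is weaker than the one used in the original proof, and it is necessary whenever the relevant auxiliary function has non-zero slope.
Consistency and the finite-threshold results follow from the same inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether joint extremes are equally likely in two markets, two periods or two opposite tails is a basic question in risk management.
Under tail dependence it can be addressed by comparing tail copulas; see \cite{BD2013} and \cite{CEL2024}.
Weaker forms of dependence are described by the tail expansion of \cite{LT1996} and \cite{HJ2011}.

Let $C_1$ and $C_2$ be $d$-dimensional copulas. We assume throughout that their diagonals satisfy
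\begin{equation}\label{eq:expansion}
F_l(u):=C_l(u,\dots,u)\sim u^{\kappa_l}\ell_l(u),\qquad
\ell_l(u)\to\lambda_l\in[0,\infty],\qquad u\downarrow0,
\end{equation}
where $\ell_l>0$ is slowly varying at $0$, that is, $\ell_l(tu)/\ell_l(u)\to1$ for each $t>0$.
Here $\kappa_l\ge1$ is the \emph{tail order} and $\lambda_l$ is the \emph{tail order parameter}.
The copulas are \emph{tail equivalent} if $(\kappa_1,\lambda_1)=(\kappa_2,\lambda_2)$.
Extending the work of \cite{KYE2022} on tail asymmetry, \cite{KKY2024}, hereafter KKY, built a measure $\xi_w$ of tail equivalence from the log-ratio
\[
\alpha(u)=\log\frac{F_2(u)}{F_1(u)},\qquad u\in(0,1).
\]
\cite{Siburg2026} relates this measure to a tail order relation on copulas, without treating estimation.

The main inferential result of KKY, their Theorem~5, is the asymptotic normality of an estimator $\hat\xi_w$ whose threshold tends to zero.
Their proof, the only one known to us, has four preparatory parts.
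These are a law of large numbers for triangular arrays (in the proof of their Theorem~4), the Lindeberg--Feller theorem for each tail count (Lemma~2), a joint limit with a bivariate delta method (Lemma~3), and an inversion argument for unequal tail orders (Lemma~4).

Our proof starts from a detail of the estimator.
KKY add one to each tail count so that the empirical log-ratio $\hat\alpha$ is always defined.
This added one also bounds the \emph{reciprocal} moment of the count.
Since $1-1/r\le\log r\le r-1$, the logarithm can then be linearized before any limit is taken:
\begin{equation}\label{eq:intro}
\E\bigl|\hat\alpha(v)-\alpha(v)-\bar Y_n(v)\bigr|\le\frac{2}{nF_1(v)}+\frac{2}{nF_2(v)}
\qquad\text{for all }n\ge1,\ v\in(0,1),
\end{equation}
where $\bar Y_n(v)$ is an explicit mean of centered iid variables.
Case~(I) of the theorem, on which the test of KKY rests, needs only a bound on the variance of this mean.
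Case~(II) needs its characteristic function.
The proof uses nothing beyond Markov's inequality, Slutsky's lemma and L\'evy's continuity theorem.

One correction is unavoidable: Theorem~5 of KKY is false as printed, because its assumption (A.12) does not control the bias.
We prove both of its conclusions under a bias condition weaker than the one their proof uses, and show that this condition is necessary apart from a degenerate case.
Several other assumptions are relaxed, and the regime of unequal tail orders left open by KKY is covered.

The ingredients are classical.
Linearizing the log-ratio of two binomial proportions is the usual treatment of a relative risk \citep{Katz1978}.
The integral formula for the reciprocal moment goes back at least to \cite{CS1972}, and is a standard tool for Laplace's add-one estimator; see, for example, \citet[Fact~1]{Louati2025}.
The characteristic function calculation is the textbook one for uniformly small summands.
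Our contribution is the shorter route to the theorem, together with its exact bias condition.

Section~\ref{sec:measure} recalls the measure.
Section~\ref{sec:inference} states the limit theorems, of which Theorem~\ref{thm:main} is the main one, and Section~\ref{sec:conclusion} concludes.
The proofs and the counterexample are in the appendices.
Appendices~\ref{app:lemma} and~\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}, which uses none of the other theorems.

\section{The measure of tail equivalence}\label{sec:measure}

We begin with the definition given by KKY.

\begin{Definition}\label{def:xi}
Fix $w\in[0,1]$. For $l=1,2$, let $h_l:\mathbb R\to[-1,1]$ be odd and non-decreasing, with limits $h_l(\pm\infty)=\pm1$.
Suppose that $h_l$ is strictly increasing on $I_l=\{x:|h_l(x)|<1\}$ and differentiable at each point of $I_l$. Put
\[
\xi_w(u,v)=(1-w)\,h_1\!\left(\frac{\alpha(u)}{\log(1/u)}\right)+w\,h_2(\alpha(v)),\qquad u,v\in(0,1).
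\]
The \emph{measure of tail equivalence} is $\xi_w=\lim_{u,v\downarrow0}\xi_w(u,v)$, provided that the limit exists.
\end{Definition}

Each $I_l$ is an open interval symmetric about $0$, and we write $I_2=(-x^*,x^*)$ with $x^*\in(0,\infty]$.
Like KKY, we exclude $(\lambda_1,\lambda_2)\in\{(0,0),(\infty,\infty)\}$ when $\kappa_1=\kappa_2$. We can then define
\[
\delta=\kappa_1-\kappa_2,\qquad
\theta=\begin{cases}
\log(\lambda_2/\lambda_1),&\text{if }\delta=0,\\
+\infty,&\text{if }\delta>0,\\
-\infty,&\text{if }\delta<0.
\end{cases}
\]
In this notation, the limit formula in Theorem~1 of KKY reads as follows.

\begin{Theorem}\label{thm:limit}
As $u\downarrow0$, we have $\alpha(u)/\log(1/u)\to\delta$ and $\alpha(u)\to\theta$.
Hence, if $h_1$ is continuous at $\delta$ and $h_2$ is continuous at $\theta$, then $\xi_w$ exists and
\begin{equation}\label{eq:xi}
\xi_w=(1-w)\,h_1(\delta)+w\,h_2(\theta).
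\end{equation}
\end{Theorem}

The continuity condition, which KKY use implicitly, can fail only at a finite endpoint of $I_l$. It is automatic in Theorem~\ref{thm:main}.

\begin{Remark}
The properties of the measure can be read off~\eqref{eq:xi}.
Exchanging the copulas changes its sign.
If $\delta\ne0$ and $w<1$, then $\xi_w$ has the sign of $\delta$ and $|\xi_w|>w$; it increases with $\delta$, strictly on $I_1$.
If $\delta=0$ and $w>0$, then $\xi_w=wh_2(\theta)\in[-w,w]$ has the sign of $\lambda_2-\lambda_1$; it increases with $\theta$, strictly on $I_2$.
Thus $\xi_w=0$ characterizes tail equivalence for $w>0$, and equality of tail orders for $w=0$.
The second monotonicity is in the ratio $\lambda_2/\lambda_1$, which should replace the difference $\lambda_2-\lambda_1$ in Theorem~1(d) of KKY.
\end{Remark}

\section{Statistical inference}\label{sec:inference}

We work in the sampling model used by KKY.
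\begin{enumerate}[label=(B.\arabic*)]
\item\label{B:iid} The pairs $(\mathbf U_i^{(1)},\mathbf U_i^{(2)})$, $i\ge1$, are iid, and $\mathbf U_i^{(l)}\sim C_l$ for $l=1,2$.
\end{enumerate}
The two members of a pair may be dependent unless stated otherwise.
Let $M_i^{(l)}$ be the largest coordinate of $\mathbf U_i^{(l)}$, so that $M_i^{(l)}\sim F_l$, and let $H$ be the cdf of $(M_i^{(1)},M_i^{(2)})$. Set
\[
N_l(v)=\sum_{i=1}^n\id\bigl(M_i^{(l)}\le v\bigr),\qquad
\hat\alpha(v)=\log\frac{1+N_2(v)}{1+N_1(v)}.
\]

\subsection{Inference on $\xi_w(u,v)$}

Let $\hat\xi_w(u,v)$ be $\xi_w(u,v)$ with $\hat\alpha$ in place of $\alpha$, and write
$g_u(x)=(1-w)h_1(x/\log(1/u))+wh_2(x)$.
The next statement corresponds to Theorems~2 and~3 of KKY.

\begin{Theorem}\label{thm:fixed}
Assume~\ref{B:iid} and fix $u,v\in(0,1)$. Then $\hat\alpha(u)\parrow\alpha(u)$.
Hence $\hat\xi_w(u,v)\parrow\xi_w(u,v)$ if $h_1$ and $h_2$ are continuous at their arguments in $\xi_w(u,v)$.

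Next, let $u_1,\dots,u_k\in(0,1)$ satisfy $\alpha(u_j)/\log(1/u_j)\in I_1$ and $\alpha(u_j)\in I_2$, and put $a_j=g_{u_j}'(\alpha(u_j))$.
Then the variables $\sqrt n\{\hat\xi_w(u_j,u_j)-\xi_w(u_j,u_j)\}$ converge jointly to a centered normal vector with covariances $a_ia_jA(u_i,u_j)$, where
\[
A(u,v)=\sum_{l=1}^2\frac{F_l(\min(u,v))}{F_l(u)F_l(v)}-\frac{H(u,v)}{F_1(u)F_2(v)}-\frac{H(v,u)}{F_1(v)F_2(u)}.
\]
\end{Theorem}

\subsection{Inference on $\xi_w$}

Given estimators $\hat\kappa_l$ of the tail orders and thresholds $v_n\in(0,1)$, the estimator of KKY is
\[
\hat\xi_w=(1-w)\,h_1(\hat\kappa_1-\hat\kappa_2)+w\,h_2(\hat\alpha(v_n)).
\]
Its consistency, their Theorem~4, requires neither independence of the two samples nor $0<\lambda_l<\infty$.

\begin{Theorem}\label{thm:consistency}
Assume~\ref{B:iid} and the continuity condition of Theorem~\ref{thm:limit}.
If $v_n\to0$, $nF_l(v_n)\to\infty$ and $\hat\kappa_l\parrow\kappa_l$ for $l=1,2$, then $\hat\xi_w\parrow\xi_w$.
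\end{Theorem}

For the main theorem, put $\kappa_+=\max(\kappa_1,\kappa_2)$ and
\[
T_n=h_1(\hat\kappa_1-\hat\kappa_2)-h_1(\delta),\qquad
b_n=\begin{cases}\alpha(v_n)-\theta,&\text{if }\kappa_1=\kappa_2,\\ 0,&\text{if }\kappa_1\ne\kappa_2.\end{cases}
\]

\begin{Theorem}\label{thm:main}
Assume~\ref{B:iid} and the following conditions:
\begin{enumerate}[label=(B.\arabic*),start=2]
\item\label{B:lambda} $\lambda_1,\lambda_2\in(0,\infty)$;
\item\label{B:rate} $v_n\to0$ and $m_n:=\tau nv_n^{\kappa_+}\to\infty$ for a constant $\tau>0$;
\item\label{B:kappa} $\tilde m_n\to\infty$ and $\sqrt{\tilde m_n}\,T_n\darrow\mathcal N(0,\tilde\sigma^2)$ with $\tilde\sigma>0$;
\item\label{B:h} $|\theta|<x^*$ if $\kappa_1=\kappa_2$, and $x^*<\infty$ if $\kappa_1\ne\kappa_2$.
\end{enumerate}
\begin{enumerate}[label=(\Roman*)]
\item\label{case:I} Let $m_n/\tilde m_n\to\infty$, or $w=0$, or $\kappa_1\ne\kappa_2$. If $w\sqrt{\tilde m_n}\,b_n\to0$, then
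\begin{equation}\label{eq:I}
\sqrt{\tilde m_n}\,(\hat\xi_w-\xi_w)\darrow\mathcal N\bigl(0,(1-w)^2\tilde\sigma^2\bigr).
\end{equation}
\item\label{case:II} Let $\tilde m_n/m_n\to\infty$ or $w=1$. Let also $\kappa_1=\kappa_2$, and let $\mathbf U_i^{(1)}$ and $\mathbf U_i^{(2)}$ be independent. If $w\sqrt{m_n}\,b_n\to0$, then
\begin{equation}\label{eq:II}
\sqrt{m_n}\,(\hat\xi_w-\xi_w)\darrow\mathcal N(0,w^2\sigma^2),\qquad
\sigma^2=\tau\,h_2'(\theta)^2\left(\frac1{\lambda_1}+\frac1{\lambda_2}\right).
\end{equation}
\end{enumerate}
In each case the condition on $b_n$ is also necessary, except possibly when $\kappa_1=\kappa_2$ and $h_2'(\theta)=0$.
\end{Theorem}

Conditions~\ref{B:iid}--\ref{B:h}, and the independence in Case~\ref{case:II}, are all assumed in Theorem~5 of KKY.
In particular, \ref{B:kappa} is their hypothesis (A.10) on the unspecified estimators $\hat\kappa_l$.
Only the bias condition needs comment.

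\begin{Remark}\label{rem:bias}
Assumption (A.12) of KKY is
\begin{equation}\label{eq:printed}
\sqrt{m_n}\,\{F_l(v_n)-v_n^{\kappa_l}\ell_l(v_n)\}\to0,\qquad l=1,2.
\end{equation}
Appendix~\ref{app:example} shows that both~\eqref{eq:I} and~\eqref{eq:II} can fail under~\eqref{eq:printed}, however $\ell_l$ is chosen in~\eqref{eq:expansion}.
The proof of their Lemma~2 begins by replacing $\lambda_l$ with $F_l(v_n)/v_n^{\kappa_l}$, and what this step requires is
\begin{equation}\label{eq:used}
\sqrt{m_n}\,\{F_l(v_n)/v_n^{\kappa_l}-\lambda_l\}\to0\qquad\text{whenever }\kappa_l=\kappa_+.
\end{equation}
For $\kappa_1=\kappa_2$, taking logarithms in~\eqref{eq:used} gives $\sqrt{m_n}\,b_n\to0$, which implies our condition in either case.
For $\kappa_1\ne\kappa_2$, our condition is void.
Thus Theorem~\ref{thm:main} contains the whole of their theorem with~\eqref{eq:used} in place of~\eqref{eq:printed}.
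By the necessity statement, it also covers every instance in which their printed conclusion is true, leaving aside $h_2'(\theta)=0$.
That exception does not occur for any of the functions $h_2$ that they suggest.
\end{Remark}

\begin{Remark}
Case~\ref{case:I} does not require independent samples.
For $\kappa_1\ne\kappa_2$ it also requires no relation between $m_n$ and $\tilde m_n$.
It therefore settles the regime $\kappa_1\ne\kappa_2$, $\tilde m_n/m_n\to\infty$, which KKY leave open after their Theorem~5.
\end{Remark}

\section{Concluding remarks}\label{sec:conclusion}

Inequality~\eqref{eq:intro} reduces inference on the log-ratio, at fixed and vanishing thresholds alike, to the study of one sample mean.
It also separates the sampling error from the bias $b_n$, which matters in practice.
When the tail orders agree, the threshold in Case~\ref{case:I} should be large enough that $m_n/\tilde m_n\to\infty$, yet small enough that $\sqrt{\tilde m_n}\,b_n\to0$.
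Without the latter condition, the test can reject a true hypothesis of tail equivalence with probability tending to one.
As in the theorems of KKY, the counts here are formed from observations of the copulas themselves; we do not treat estimated margins.

\begin{thebibliography}{99}

\bibitem[B\"ucher and Dette(2013)]{BD2013}
A.~B\"ucher, H.~Dette, Multiplier bootstrap of tail copulas with applications, Bernoulli 19 (2013) 1655--1687.

\bibitem[Can et~al.(2024)]{CEL2024}
S.~U. Can, J.~H.~J. Einmahl, R.~J.~A. Laeven, Two-sample testing for tail copulas with an application to equity indices, Journal of Business \& Economic Statistics 42 (2024) 147--159.

\bibitem[Ledford and Tawn(1996)]{LT1996}
A.~W. Ledford, J.~A. Tawn, Statistics for near independence in multivariate extreme values, Biometrika 83 (1996) 169--187.

\bibitem[Hua and Joe(2011)]{HJ2011}
L.~Hua, H.~Joe, Tail order and intermediate tail dependence of multivariate copulas, Journal of Multivariate Analysis 102 (2011) 1454--1471.

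\bibitem[Kato et~al.(2022)]{KYE2022}
S.~Kato, T.~Yoshiba, S.~Eguchi, Copula-based measures of asymmetry between the lower and upper tail probabilities, Statistical Papers 63 (2022) 1907--1929.

\bibitem[Koike et~al.(2024)]{KKY2024}
T.~Koike, S.~Kato, T.~Yoshiba, Measuring and testing tail equivalence, arXiv:2407.14349, version of July 2024.

\bibitem[Siburg(2026)]{Siburg2026}
K.~F. Siburg, Comparing and measuring intermediate tail dependence, arXiv:2610.35325 (2026).

\bibitem[Katz et~al.(1978)]{Katz1978}
D.~Katz, J.~Baptista, S.~P. Azen, M.~C. Pike, Obtaining confidence intervals for the risk ratio in cohort studies, Biometrics 34 (1978) 469--474.

\bibitem[Chao and Strawderman(1972)]{CS1972}
M.~T. Chao, W.~E. Strawderman, Negative moments of positive random variables, Journal of the American Statistical Association 67 (1972) 429--431.

\bibitem[Louati(2025)]{Louati2025}
S.~Louati, Estimation of discrete distributions with high probability under $\chi^2$-divergence, arXiv:2510.25400 (2025).

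\end{thebibliography}

\appendix
\section*{Appendices}
\section{Proofs and a counterexample}

\subsection{Proof of inequality~(\ref{eq:intro})}\label{app:lemma}

Define
\[
Y_i(v)=\frac{\id(M_i^{(2)}\le v)}{F_2(v)}-\frac{\id(M_i^{(1)}\le v)}{F_1(v)},\qquad
s_n^2(v)=\frac1{nF_1(v)}+\frac1{nF_2(v)},
\]
and let $\bar Y_n(v)$ be the mean of $Y_1(v),\dots,Y_n(v)$. These variables are iid and centered, and
\begin{equation}\label{eq:Y}
|Y_i(v)|\le ns_n^2(v),\qquad
\E[\bar Y_n(v)^2]=s_n^2(v)-\frac{2H(v,v)}{nF_1(v)F_2(v)}\le s_n^2(v).
\end{equation}

\begin{Lemma}\label{lem:key}
Under~\ref{B:iid}, $\E|\hat\alpha(v)-\alpha(v)-\bar Y_n(v)|\le2s_n^2(v)$ for all $n\ge1$ and $v\in(0,1)$.
\end{Lemma}

\begin{proof}
Let $N\sim\operatorname{Bin}(n,p)$ with $p>0$, and let $R=(1+N)/(np)$. Since $1/(1+N)=\int_0^1t^N\,\mathrm dt$,
\[
\E[R]=1+\frac1{np},\qquad
\E[R^{-1}]=np\int_0^1(1-p+pt)^n\,\mathrm dt\le\frac n{n+1}\le1.
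\]
From $1-R^{-1}\le\log R\le R-1$ we get $\E|\log R-(R-1)|\le\E[R+R^{-1}-2]\le1/(np)$. Hence
\[
\E\left|\log\frac{1+N}{np}-\left(\frac N{np}-1\right)\right|\le\frac2{np}.
\]
Apply this to $(N,p)=(N_l(v),F_l(v))$ for $l=1,2$, and use the triangle inequality.
\end{proof}

By Markov's inequality, Lemma~\ref{lem:key} and~\eqref{eq:Y} show that, for any thresholds $v_n$ with $s_n:=s_n(v_n)\to0$,
\begin{equation}\label{eq:linear}
D_n:=\hat\alpha(v_n)-\alpha(v_n)=\bar Y_n(v_n)+O_{\mathrm p}(s_n^2)=O_{\mathrm p}(s_n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By~\ref{B:lambda}, $\alpha(v)=\delta\log(1/v)+\log(\lambda_2/\lambda_1)+o(1)$, which tends to $\theta$ as $v\downarrow0$.
Moreover $|h_1(\delta)|<1$, since otherwise $T_n$ would be always non-negative or always non-positive, contrary to~\ref{B:kappa}.
So $h_1$ is continuous at $\delta$, and $h_2$ is continuous at $\theta$ by~\ref{B:h}. This gives~\eqref{eq:xi}, and therefore
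\begin{equation}\label{eq:split}
\hat\xi_w-\xi_w=(1-w)T_n+w\{h_2(\hat\alpha(v_n))-h_2(\theta)\}.
\end{equation}
By~\ref{B:lambda} and~\ref{B:rate},
\[
m_ns_n^2=\tau\sum_{l=1}^2\frac{v_n^{\kappa_+}}{F_l(v_n)}\longrightarrow c^2:=\tau\sum_{l:\,\kappa_l=\kappa_+}\frac1{\lambda_l}.
\]
Thus~\eqref{eq:linear} yields $D_n=O_{\mathrm p}(m_n^{-1/2})$, and in particular $\hat\alpha(v_n)\parrow\theta$ in $[-\infty,\infty]$.

\medskip
\noindent\emph{Unequal tail orders.}
Here $\theta=\pm\infty$, and $h_2$ is constant near $\theta$ because $x^*<\infty$.
The last term of~\eqref{eq:split} is then zero with probability tending to one, and~\eqref{eq:I} follows from~\ref{B:kappa}.

\medskip
\noindent\emph{Equal tail orders.}
Now $\hat\alpha(v_n)-\theta=D_n+b_n$, and $h_2$ is differentiable at $\theta$.
Let $G_n$ be its difference quotient between $\theta$ and $\hat\alpha(v_n)$, with $G_n=h_2'(\theta)$ if these points coincide.
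Then $G_n\parrow h_2'(\theta)$ and
\begin{equation}\label{eq:three}
\hat\xi_w-\xi_w=(1-w)T_n+wG_nD_n+wG_nb_n.
\end{equation}
In Case~\ref{case:I}, multiply by $\sqrt{\tilde m_n}$.
The last two terms tend to zero in probability, which proves~\eqref{eq:I}.

In Case~\ref{case:II}, multiply by $\sqrt{m_n}$.
The first and last terms tend to zero in probability.
By~\eqref{eq:linear} and Slutsky's lemma, it remains to show that $\sqrt{m_n}\,\bar Y_n(v_n)\darrow\mathcal N(0,c^2)$.
This variable is a sum of $n$ independent copies of the centered variable $X_n=\sqrt{m_n}\,Y_1(v_n)/n$.
Independence of the samples gives $H(v,v)=F_1(v)F_2(v)$, so by~\eqref{eq:Y},
\[
|X_n|\le\sqrt{m_n}\,s_n^2\to0,\qquad
n\E[X_n^2]=m_ns_n^2-2\tau v_n^{\kappa_+}\to c^2.
\]
Hence $\E|X_n|^3=o(1/n)$. Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$, we obtain, for each $t\in\mathbb R$,
\[
\bigl(\E[e^{\mathrm itX_n}]\bigr)^n=\left(1-\frac{c^2t^2+o(1)}{2n}\right)^n\longrightarrow e^{-c^2t^2/2}.
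\]
L\'evy's continuity theorem completes the proof of~\eqref{eq:II}.

\medskip
\noindent\emph{Necessity.}
We may assume $\kappa_1=\kappa_2$ and $wh_2'(\theta)\ne0$.
Let $r_n=\tilde m_n$ in Case~\ref{case:I} and $r_n=m_n$ in Case~\ref{case:II}.
The argument above shows, without any bias condition, that $\sqrt{r_n}$ times the sum of the first two terms of~\eqref{eq:three} has the stated normal limit.
If $\sqrt{r_n}\,b_n\not\to0$, pass to a subsequence along which it tends to some $b\in[-\infty,\infty]\setminus\{0\}$.
The third term then shifts the limit by $wh_2'(\theta)b\ne0$ if $b$ is finite, and destroys tightness otherwise.
\qed

\subsection{Proofs of Theorems~\ref{thm:limit},~\ref{thm:fixed} and~\ref{thm:consistency}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use a standard dyadic argument.
By~\eqref{eq:expansion}, the increments of the sequence $\log F_l(2^{-k})$ tend to $-\kappa_l\log2$, and hence so does $k^{-1}\log F_l(2^{-k})$.
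As $F_l$ is monotone, $\log F_l(u)/\log(1/u)\to-\kappa_l$.
Subtracting gives $\alpha(u)/\log(1/u)\to\delta$.
If $\delta\ne0$, this implies $\alpha(u)\to\theta$.
If $\delta=0$, then $e^{\alpha(u)}\sim\ell_2(u)/\ell_1(u)\to\lambda_2/\lambda_1$, with the same conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
With $v_n=u$, \eqref{eq:linear} reads $\hat\alpha(u)-\alpha(u)=\bar Y_n(u)+O_{\mathrm p}(1/n)=O_{\mathrm p}(n^{-1/2})$, which gives consistency.
Differentiability of $g_{u_j}$ at $\alpha(u_j)$ then gives
\[
\sqrt n\{\hat\xi_w(u_j,u_j)-\xi_w(u_j,u_j)\}=a_j\sqrt n\,\bar Y_n(u_j)+o_{\mathrm p}(1).
\]
Multiplying out shows that $\E[Y_1(u)Y_1(v)]=A(u,v)$, and the central limit theorem for bounded iid vectors applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Here $s_n\to0$, so~\eqref{eq:linear} and Theorem~\ref{thm:limit} give $\hat\alpha(v_n)\parrow\theta$ in $[-\infty,\infty]$.
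Since also $\hat\kappa_1-\hat\kappa_2\parrow\delta$, the claim follows from~\eqref{eq:xi} by continuity.
\end{proof}

\subsection{Illustration of the bias condition in Theorem~\ref{thm:main}}\label{app:example}

Take $d=2$ and independent samples from
\[
C_1(x,y)=xy,\qquad C_2(x,y)=xy+x^2(1-x)\,y(1-y).
\]
The function $C_2$ is a copula, since it has the required boundary values and its density $1+(2x-3x^2)(1-2y)$ is non-negative on $[0,1]^2$.
The diagonals are $F_1(u)=u^2$ and $F_2(u)=u^2\{1+u(1-u)^2\}$.
So $\kappa_l=2$ and $\lambda_l=1$ for $l=1,2$, the copulas are tail equivalent, and $b_n\sim v_n$.

Let $h_1(x)=h_2(x)=\max(-1,\min(x,1))$, $\tau=1$ and
\[
v_n=n^{-1/5},\qquad m_n=n^{3/5},\qquad \tilde m_n=n^{1/2}.
\]
Take any consistent estimators satisfying~\ref{B:kappa}.
Their form is unrestricted in the theorem of KKY, so one admissible choice is $\hat\kappa_2=2$ and $\hat\kappa_1=2+\tilde m_n^{-1/2}\Phi^{-1}(U)$.
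Here $U$ is the first coordinate of $\mathbf U_1^{(1)}$ and $\Phi$ is the standard normal cdf.
For every choice of $\ell_l$ in~\eqref{eq:expansion},
\[
\sqrt{m_n}\,\{F_l(v_n)-v_n^2\ell_l(v_n)\}=o(\sqrt{m_n}\,v_n^2)=o(n^{-1/10}).
\]
Thus~\eqref{eq:printed} holds, as do all the other assumptions of Theorem~5 of KKY.
Its Case~(I) applies for every $w$, and its Case~(II) applies for $w=1$.

However, $T_n=O_{\mathrm p}(n^{-1/4})$ and $D_n=O_{\mathrm p}(n^{-3/10})$ are both negligible against $b_n\sim n^{-1/5}$.
By~\eqref{eq:three},
\[
n^{1/5}(\hat\xi_w-\xi_w)\parrow w.
\]
For every $w>0$, the left-hand sides of~\eqref{eq:I} and~\eqref{eq:II} therefore tend to $+\infty$ in probability, although $\xi_w=0$.

\end{document}
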